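# Heterogeneity Acts as a Spectral Filter in Distributed Learning: A Dimension-Free Law for the Generalization Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $K$ clients holds $n$ independent samples from its own distribution, and a model is tested on the average $\mu$ of these distributions. Kavian, Chor, Sefidgaran and Zaidi asked how the generalization error depends on the heterogeneity of the clients when $\mu$ is held fixed. They gave upper bounds suggesting that heterogeneity helps. We prove a two-sided law, valid for every hypothesis class and every square-integrable loss. Let $P$ be the Markov operator that replaces a sample by a fresh one from the same client. The generalization errors of all hypotheses, taken jointly, are equivalent in an approximate convex order to those of an i.i.d. problem whose centered loss has been filtered by $\sqrt{I-P}$. The relative error vanishes once $n\gamma\gg\log K$, where $\gamma$ is the spectral gap of $P$, and this condition cannot be weakened. The error does not depend on the class or the sample space, so the law covers classes that obey no central limit theorem. It determines the worst-case generalization error up to a factor $1+o(1)$, and it brackets both the generalization error and the population risk of regularized empirical risk minimization. It also shows exactly when one split of the data is better than another, and that the largest possible gain from heterogeneity is $(1+o(1))/\sqrt{1-\rho^2}$, where $\rho$ is the maximal correlation between a sample and its client.

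## I. Introduction

The clients of a federated learning system [2] rarely share one data distribution. This is usually seen as an obstacle, because it slows down optimization. Kavian et al. [1] argued that it can be an advantage for generalization. They compared heterogeneous and homogeneous clients having the same pooled distribution, so that the test distribution is the same in both cases. For distributed support vector machines, their upper bound is smaller in the heterogeneous case, and their experiments suggest that the effect is more general.

Two upper bounds cannot show that one error is smaller than another. They also leave open which measure of heterogeneity matters. In this paper we keep the sampling model and the generalization error of [1], allow an arbitrary loss and hypothesis class, and ask:

> *Which feature of the distributions $\mu_1,\dots,\mu_K$ determines the generalization error itself, and by what formula?*

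The answer is a Markov operator $P$ of rank at most $K$. For the largest expected generalization error that any protocol can have, it reads

$$
\text{heterogeneous error of the loss }\ell\;=\;(1+o(1))\times\text{i.i.d. error of the loss }\sqrt{I-P}\,\ell ,
$$

where the $o(1)$ is uniform over all losses, classes and sample spaces.

### A. Main contributions

- We prove a Gaussian replacement theorem (Theorem 1). Inside any sum of independent random vectors, a $d$-dimensional bounded statistic of variance much larger than $\log d$ can be replaced by an independent Gaussian, at a small multiplicative cost. The rest of the sum only has to be uncorrelated with the statistic.
- We derive the filtering law for a family of convex functionals of the generalization errors (Theorem 2). It gives matching in-expectation bounds and a tail bound.
- We transfer the law to the actual generalization error and population risk of regularized empirical risk minimization (ERM), including the Gibbs algorithm (Theorem 3). The loss need not be convex.
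- We characterize when heterogeneity helps (Theorem 4), find how much it can help (Theorem 5), and find how much it can hurt at every finite $n$ (Theorem 6). Theorem 5 also shows that our sample size condition cannot be weakened.

### B. Relation to prior art

Generalization in distributed learning has been bounded through rate-distortion theory [1], [3], stability [4], conditional mutual information [1], [5] and hierarchical sampling [6]. These results are upper bounds, as are the uniform inequalities for non-identical samples in [7].

It is classical that stratified sampling lowers variance. Under Donsker-type conditions, the empirical process of non-identical samples has a Gaussian limit with the within-client covariance; see [8, Ch. 25], and [9] for a recent application to quantiles. For fixed $K$ and a fixed Donsker class, the displayed formula reduces to that limit theorem. The new point is that it holds with no assumption on the class, and with $K$ almost exponential in $n\gamma$. The process may then be far from Gaussian. The Gaussian approximations of [13] require the logarithm of the number of hypotheses to be small relative to the sample size. Those of [14] control a Euclidean distance, at a cost polynomial in the dimension.

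One-sided finite-sample comparisons go back to Hoeffding [10]; see also [11] for $L_p$ discrepancy. Our Theorem 6 is an elementary relative of Le Cam's Poissonization lemma [12, Sec. 3.5]. Han and Niles-Weed [15] use the matrix $Q$ defined below to bound the $\chi^2$-divergence between a shuffled heterogeneous sample and an i.i.d. sample. We allow those two laws to be nearly singular. The eigenvalues of $Q$ are the principal inertia components of [17], and the largest nontrivial one is the squared maximal correlation [16].

The proof of Theorem 1 borrows two known devices. One is integration by parts against a prior on a tilting parameter, as in the van Trees inequality [18]. The other is Gaussian interpolation by rotation [19].

### C. Notation

We write $[K]=\{1,\dots,K\}$ and $\mu f=\int f\,d\mu$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the $L^2(\mu)$ norm or the operator norm. For matrices, $\preceq$ is the positive semidefinite order. The letter $g$ denotes a standard Gaussian vector independent of everything else. We write $X\le_{\rm cx}Y$ if $\mathbb E\Phi(X)\le\mathbb E\Phi(Y)$ for all convex $\Phi$. The constants $c,C$, and those hidden in $O(\cdot)$, are absolute and may change from line to line.

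## II. System Model and Preliminaries

There are $K\ge2$ clients. Client $k$ holds $Z_{k,1},\dots,Z_{k,n}$ drawn from $\mu_k$, and all $N=nK$ samples are independent. We call $(\mu_k)$ a *split* of the pooled distribution $\mu=\frac1K\sum_k\mu_k$.

The hypothesis class $\mathcal W$ is finite, and $\ell(\cdot,w)\in L^2(\mu)$ for every $w$. No bound depends on $|\mathcal W|$, so the statements about worst-case errors extend to countable classes by monotone convergence. As in [1], set

$$
\mathcal L(w)=\mu\,\ell(\cdot,w),\qquad \hat{\mathcal L}(w)=\frac1N\sum_{k,i}\ell(Z_{k,i},w),\qquad X_w=\mathcal L(w)-\hat{\mathcal L}(w).
$$

The vector $X\in\mathbb R^{\mathcal W}$ lists the generalization errors of all hypotheses. The quantity

$$
\Gamma=\mathbb E\max_w X_w
$$

is the largest expected generalization error of any protocol, whatever its messages and number of rounds. We write $X^\circ$ and $\Gamma^\circ$ for the same objects in the homogeneous setting, where all $N$ samples are drawn from $\mu$.

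**Definition 1 (Heterogeneity operator).** Let $\pi_k=\frac1K\frac{d\mu_k}{d\mu}$, so that $\pi(z)\in\mathbb R^K$ is the posterior law of the client that produced $z$. Define

$$
Tf=(\mu_kf)_{k\in[K]},\qquad Pf=\langle\pi,Tf\rangle,\qquad \Delta=I-P,\qquad Q_{kj}=\mu_k\pi_j=K\mu(\pi_k\pi_j).
$$

The matrix $Q$ is symmetric, stochastic and positive semidefinite. Its eigenvalues are $1=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_{K-1}\ge0$. The operator $P$ is self-adjoint on $L^2(\mu)$ and has the same nonzero eigenvalues. Moreover,

$$
\langle f,Pf\rangle=\frac{|Tf|^2}{K},\qquad \langle f,\Delta f\rangle=\frac1K\sum_k\operatorname{Var}_{\mu_k}(f). \tag{1}
$$

The maximal correlation between a sample and its client is $\rho=\sqrt{\lambda_1}$. The *gap* $\gamma$ is the smallest positive eigenvalue of $I-Q$, with $\gamma=1$ if $Q=I$. Thus $\gamma=1$ both for identical clients and for clients with disjoint supports. Put

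$$
\tau=\frac{\log(2K)}{n\gamma}.
$$

**Definition 2 (Filtered problem).** For $s>0$, the filtered problem at level $s$ has $N$ i.i.d. samples from $\mu$ and the loss

$$
\ell_s(\cdot,w)=\mathcal L(w)+s\sqrt\Delta\,\ell(\cdot,w).
$$

Its population risk is still $\mathcal L$. At level $1$, we denote its vector of generalization errors by $\tilde X$, and we put $\tilde\Gamma=\mathbb E\max_w\tilde X_w$.

The filter multiplies the component of the centered loss along the $j$-th eigenfunction of $P$ by $\sqrt{1-\lambda_j}$. It leaves the kernel of $P$ unchanged.

**Definition 3 (Test functionals).** Let $\mathcal C$ be the set of convex $\Phi:\mathbb R^{\mathcal W}\to\mathbb R$ such that $\Phi(x+y)\le\Phi(x)+\max_wy_w$ for all $x,y$. For centered random vectors, write $X\preccurlyeq_\theta Y$ if

$$
\mathbb E\Phi(X)\le\mathbb E\Phi(Y)+\theta\quad\text{for all }\Phi\in\mathcal C .
$$

Also write $\omega(X)=\mathbb E\max_wX_w\ge0$.

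The set $\mathcal C$ contains every penalized maximum $\max_w(x_w-a_w)$ and every log-sum-exp free energy.

## III. A Gaussian Replacement Theorem

Our main tool is a statement about general sums of independent vectors. It is proved in Appendix B.

**Theorem 1.** *Let $Y_1,Y_2,\dots$ be finitely many independent variables. Let $A_i=A_i(Y_i)\in\mathbb R^{\mathcal W}$ and $b_i=b_i(Y_i)\in\mathbb R^d$ be centered, with $|b_i|_1\le2$. Put $A=\sum_iA_i$ and $S=\sum_ib_i$, and assume*

$$
\mathbb E[AS^\top]=0,\qquad \Sigma:=\operatorname{Cov}(S)\succeq\sigma^2I .
$$

*Let $\delta\in(0,\frac14]$ and $\Lambda\ge\log(2d/\delta)$, and suppose that $\eta:=(\Lambda/\sigma^2)^{1/4}\le\frac1{200}$. Let $G\sim\mathcal N(0,\Sigma)$ be independent of the $Y_i$. Then, for every linear map $V:\mathbb R^d\to\mathbb R^{\mathcal W}$ and with $\theta=\delta\,\omega(VG)$,*

$$
e^{-120\eta}(A+VS)\preccurlyeq_\theta A+VG,\qquad e^{-120\eta}(A+VG)\preccurlyeq_\theta A+VS .
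$$

The vector $A$ can be highly non-Gaussian, and it may even determine $S$. The theorem says that the functionals in $\mathcal C$ can hardly exploit this dependence.

## IV. The Filtering Law

The next theorem is the main result. It is proved, together with its two corollaries, in Appendix D.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1]$ and suppose that*

$$
\varepsilon:=C_0\left(\frac{\log(2K/\delta)}{n\gamma}\right)^{1/5}\le1 .
$$

*Then, for every class, every loss and every $\Phi\in\mathcal C$,*

$$
\mathbb E\Phi(e^{-\varepsilon}\tilde X)-\delta\Gamma\;\le\;\mathbb E\Phi(X)\;\le\;\mathbb E\Phi(e^{\varepsilon}\tilde X)+\delta\Gamma .
$$

### A. In-expectation bound

**Corollary 1.** *If $\tau\le c$, then $\Gamma=(1+O(\tau^{1/7}))\,\tilde\Gamma$ for every class and every loss.*

Any i.i.d. upper or lower bound on the worst-case error therefore becomes a heterogeneous one when it is applied to the filtered loss. Its leading constant is preserved.

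### B. Tail bound

**Corollary 2.** *In the setting of Theorem 2, let $\ell$ take values in $[0,1]$. The output $W$ of any protocol satisfies, for all $t\ge0$ and $u>0$,*

$$
\mathbb P(X_W\ge t+u)\le\frac{\mathbb E\big(e^{\varepsilon}\max_w\tilde X_w-t\big)_++\delta}{u}.
$$

### C. Regularized empirical risk minimization

We now turn to specific algorithms. Let $r$ be a continuous function on the probability vectors $q$ over $\mathcal W$. The algorithm draws its output from a minimizer $\hat q$ of $\langle q,\hat{\mathcal L}\rangle+r(q)$, with any measurable rule for ties. This covers ERM ($r=0$), penalized ERM ($r$ linear) and the Gibbs algorithm ($r$ a multiple of a relative entropy). Multi-round federated optimization aims at objectives of this kind.

For the heterogeneous data, put

$$
\mathrm{gen}=\mathbb E\langle\hat q,X\rangle,\qquad \mathrm{risk}=\mathbb E\big[\langle\hat q,\mathcal L\rangle+r(\hat q)\big].
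$$

For $r=0$, the second quantity is the expected population risk. Let $\mathrm{gen}(s)$ and $\mathrm{risk}(s)$ be the same quantities for the filtered problem at level $s$. Both are nondecreasing in $s$.

**Theorem 3.** *In the setting of Theorem 2, suppose that $h:=\sqrt\varepsilon\le\frac14$, and put $s_\pm=e^{\pm2h}$. Then*

$$
(1-Ch)\,\mathrm{gen}(s_-)-\frac{C\delta\Gamma}{h}\;\le\;\mathrm{gen}\;\le\;(1+Ch)\,\mathrm{gen}(s_+)+\frac{C\delta\Gamma}{h}.
$$

*Moreover, with $E=C\big(h\,\mathrm{gen}(s_+)+\delta\Gamma/h\big)$,*

$$
\mathrm{risk}(s_-)-E\;\le\;\mathrm{risk}\;\le\;\mathrm{risk}(s_+)+E .
$$

The proof is in Appendix E. Since $\delta$ enters $\varepsilon$ only through a logarithm, one may take $\delta=N^{-3}$. The theorem thus remains informative at fast rates such as $1/N$, far below the worst-case error $\Gamma$.

## V. Effect of Data Heterogeneity: A Warm-Up with Two Clients

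Let $\nu_1,\nu_2$ have disjoint supports, for instance two separated balls or two groups of labels. For $\beta\in[0,\frac12]$, take

$$
\mu_1=\beta\nu_1+(1-\beta)\nu_2,\qquad \mu_2=(1-\beta)\nu_1+\beta\nu_2 .
$$

For separated balls, the two settings of [1, Sec. V] are $\beta=0$ and $\beta=\frac12$.

Here $\lambda_1=(1-2\beta)^2$. The eigenfunction $\varphi$ equals $1$ on the first support and $-1$ on the second. Hence

$$
\ell_1(z,w)=\ell(z,w)-\Big(1-2\sqrt{\beta(1-\beta)}\Big)\,\frac{\nu_1\ell(\cdot,w)-\nu_2\ell(\cdot,w)}{2}\,\varphi(z).
$$

Heterogeneity multiplies the difference between the mean losses of the two groups by $2\sqrt{\beta(1-\beta)}$. The fluctuations inside each group are unchanged.

For a support vector machine whose hinge loss stays in its linear range, this has a geometric meaning. The two group means of $yx$ move toward their midpoint by that factor, and each group keeps its shape.

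## VI. Effect of Data Heterogeneity: General Case

### A. When heterogeneity helps

**Theorem 4.** *Let $(\mu_k)$ and $(\mu'_k)$ be two splits of $\mu$ among $K$ clients, with worst-case errors $\Gamma$ and $\Gamma'$. Define $\tau$ using the smaller of their two gaps. Suppose that*

$$
\sum_k\operatorname{Var}_{\mu_k}(f)\le\sum_k\operatorname{Var}_{\mu'_k}(f)\quad\text{for all }f\in L^2(\mu). \tag{2}
$$

*If $\tau\le c$, then $\Gamma\le(1+O(\tau^{1/7}))\,\Gamma'$ for every class and every loss. Conversely, if (2) fails, then there are two hypotheses with losses in $[0,1]$ for which $\lim_{n\to\infty}\Gamma/\Gamma'\in(1,\infty]$.*

Thus a split that is asymptotically better for every pair of hypotheses is better for every class, however rich. Condition (2) always holds when the second split is homogeneous.

### B. How much it can help

Let $\mathrm{Gain}$ be the supremum of $\Gamma^\circ/\Gamma$ over all classes and losses with $\Gamma^\circ>0$.

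**Theorem 5.** *Let $0<\rho<1$, so that $\gamma=1-\rho^2$.*

*(a) If $\tau\le c$, then*

$$
\mathrm{Gain}=\frac{1+O(\tau^{1/7})}{\sqrt{1-\rho^2}} .
$$

*(b) If $n\ge C\log(2K)$, then $\mathrm{Gain}\le C\sqrt{(1+\tau)/\gamma}$.*

*(c) For all $K\ge2$, $n\ge C\log(2K)$ and $\gamma\in(0,\frac14]$, there are a split with $1-\rho^2=\gamma$ and a $0$-$1$ loss such that*

$$
\Gamma^\circ\ge c\sqrt{\tau/\gamma}\;\Gamma\qquad\text{and}\qquad\tilde\Gamma\ge c\sqrt\tau\;\Gamma .
$$

Part (a) holds for each individual split, and so it gives the maximal correlation an operational meaning in learning. Parts (a) and (c) show that (b) is tight. Part (c) also shows that the filtering law can fail by an unbounded factor when $n\gamma\ll\log K$.

### C. How much it can hurt

The next result needs no lower bound on $n$. Let

$$
c_{n,K}=\frac{\mathbb E\min\{\mathrm{Bin}(N,1/K),\,n\}}{n}\;\ge\;1-\frac{e^{-n}n^n}{n!}\;\ge\;\max\Big\{1-\frac1e,\;1-\frac1{\sqrt{2\pi n}}\Big\}.
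$$

**Theorem 6.** *Let $\mu'_j=\sum_ka_{jk}\mu_k$ for a doubly stochastic matrix $(a_{jk})$, and let $X'$ be the error vector of this split. Then $c_{n,K}X\le_{\rm cx}X'$. In particular $\Gamma\le\Gamma^\circ/c_{n,K}$, and this constant is the best possible for every $n$ and $K$.*

Theorems 4–6 are proved in Appendices F–H.

### D. Mixtures of $M$ components

The hierarchy of [1, Sec. VI] consists of splits $\mu_k=\sum_{m=1}^M\alpha_{km}\nu_m$ of $\mu=\frac1M\sum_m\nu_m$. Suppose that the $\nu_m$ have disjoint supports. Then $P$ acts on the vector of component means $(\nu_mf)_m$ as the matrix $B=\frac MK\alpha^\top\alpha$. The filter replaces this vector by its image under $\sqrt{I-B}$ and preserves the fluctuations inside each component. This gives the filtered problem explicitly at every level of the hierarchy.

The total effect can be bounded by

$$
\chi^2:=\frac1K\sum_k\chi^2(\mu_k\|\mu)=\operatorname{tr}Q-1 .
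$$

For mixtures of $M$ components, disjoint or not, $Q$ has rank at most $M$, so $\chi^2\le M-1$.

**Corollary 3.** *Let $\ell$ take values in $[0,1]$ and let $\tau_0:=\log(2K)/n\le c$. Then*

$$
c_{n,K}\,\Gamma\;\le\;\Gamma^\circ\;\le\;\big(1+O(\tau_0^{1/7})\big)\Big(\Gamma+\frac12\sqrt{\chi^2/N}\Big).
$$

So if $\tau_0\to0$ and the class is rich enough that $\Gamma^\circ\gg\sqrt{M/N}$, all levels of the hierarchy have the same worst-case error to first order.

### E. Discussion

The authors of [1] leave open whether heterogeneity can also lower the population risk. For minimizers of the pooled objective, Theorem 3 reduces this to a question about i.i.d. data. For example, let $\mu$ be uniform on $[K]$ and $\mu_k=(1-t)\mu+t\delta_k$, with $0<t<1$. Every centered function then has eigenvalue $t^2$, so the homogeneous problem is the filtered problem at level $(1-t^2)^{-1/2}$. Once this level exceeds $s_+$, heterogeneity increases neither the generalization error nor the population risk of ERM, for any loss, up to the error terms of Theorem 3.

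The results have two limitations. First, the matching bounds concern the worst-case protocol and minimizers of the pooled objective. For a particular protocol that uses client identities, such as the one-shot averaging of [1], we obtain only upper bounds. Such a protocol also reacts to the split through the bias of its local models. Indeed, Experiments 2 and 3 of [1] redistribute a fixed training set, which leaves $X$ unchanged, so they measure this other effect.

Second, the absolute constants are large and the exponents are not optimized. The extremal example for Theorem 6 shows that the exponent in Corollary 1 cannot exceed $1/2$.

# Appendices

The appendices contain:

- Appendix A: rules for $\preccurlyeq$ and two auxiliary lemmas.
- Appendix B: the proof of Theorem 1.
- Appendix C: two comparison lemmas derived from Theorem 1.
- Appendices D–H: the proofs of Theorems 2–6, in order, and of the corollaries.

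## Appendix A. Auxiliary Results

The set $\mathcal C$ is closed under translation of the argument, under averaging, and under $\Phi\mapsto t\Phi(\cdot/t)$ for $t>0$. We use the following rules for centered vectors.

**(R1)** The relation $\preccurlyeq$ is transitive, with the errors adding, and it can be verified conditionally. It is preserved when the same independent vector is added to both sides. If $X\preccurlyeq_\theta Y$, then $tX\preccurlyeq_{t\theta}tY$ for $t\ge0$. If $X\le_{\rm cx}Y$, then $X\preccurlyeq_0Y$.

**(R2)** We have $tX\le_{\rm cx}X$ for $t\in[0,1]$, and $X\le_{\rm cx}X+Y$ for $Y$ independent of $X$. Gaussian vectors whose covariances are ordered are ordered by $\le_{\rm cx}$.

**(R3)** If $X_j\preccurlyeq_{\theta_j}t_jY$ with $t_j>0$, then $\sum_jX_j\preccurlyeq_{\sum\theta_j}tY$ with $t=\sum_jt_j$, whatever the joint law of the $X_j$. This follows from $\Phi(\sum_jX_j)\le\sum_j(t_j/t)\,\Phi(tX_j/t_j)$.

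**(R4)** If $\xi\ge0$ is a scalar independent of $X$, and $t\ge0$, then $\xi X\preccurlyeq_\theta tX$ with $\theta=\mathbb E(\xi-t)_+\,\omega(X)$. To see this, write $\xi=\min(\xi,t)+(\xi-t)_+$.

In the next two lemmas, $d,\delta,\Lambda$ are as in Theorem 1, and $V:\mathbb R^d\to\mathbb R^{\mathcal W}$ is any linear map.

**Lemma 1.** *Let $x_i\in\mathbb R^d$ be independent, with $|x_i|^2\le1/\Lambda$ and $\sum_i\mathbb Ex_ix_i^\top\preceq I$. Then $V\sum_i(x_i-\mathbb Ex_i)\preccurlyeq_{\delta\omega(Vg)}8Vg$.*

*Proof.* Let $\varsigma_i$ be independent uniform signs, and let $g_i$ be independent standard Gaussians. Symmetrization and Jensen's inequality give

$$
\sum_i(x_i-\mathbb Ex_i)\le_{\rm cx}2\sum_i\varsigma_ix_i\le_{\rm cx}\sqrt{2\pi}\sum_ig_ix_i\le_{\rm cx}\sqrt{2\pi\xi}\,g,\qquad \xi=\Big\|\sum_ix_ix_i^\top\Big\| .
$$

We use the matrix Chernoff bound [20, Thm. 1.1]. For a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, whose mean has norm $v$, the norm exceeds $t\ge v$ with probability at most $d(ev/t)^{t/R}$. Hence $\mathbb P(\xi\ge t)\le de^{-t\Lambda}$ for $t\ge8$, and

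$$
\mathbb E(\sqrt{2\pi\xi}-8)_+\le\mathbb E(\xi-8)_+\le\delta .
$$

Now apply (R4). ∎

**Lemma 2.** *Let $\phi$ be the standard normal density and let $R=2\sqrt\Lambda$. Let $\zeta\in\mathbb R^d$ have independent coordinates with density $p\propto(\phi-\phi(R))_+$. Put $\hat\zeta_k=-p'(\zeta_k)/p(\zeta_k)$. Then $\hat\zeta$ is symmetric and $V\hat\zeta\preccurlyeq_{\delta\omega(Vg)}Vg$.*

*Proof.* We have $\hat\zeta=\zeta+y$, where $y_k=\zeta_k\phi(R)/(\phi(\zeta_k)-\phi(R))$. The ratio $p/\phi$ is even and nonincreasing on $[0,\infty)$. Thus $|\zeta_k|$ is stochastically smaller than $|g_k|$, and symmetry gives $\zeta\le_{\rm cx}g$.

Since $R\ge2$, the normalizing constant of $p$ is at least $\frac12$. Therefore

$$
\mathbb E|y_k|\le2R^2\phi(R)\le1.2\,e^{-\Lambda}\le0.6\,\delta/d .
$$

Let $e_k$ be the $k$-th basis vector. By the symmetry of $y_k$,

$$
\omega(Vy)\le\sum_k\omega(y_kVe_k)=\sqrt{\pi/2}\,\sum_k\mathbb E|y_k|\;\omega(g_kVe_k)\le\delta\,\omega(Vg).
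$$

The claim follows from $\Phi(V\hat\zeta)\le\Phi(V\zeta)+\max_w(Vy)_w$. ∎

## Appendix B. Proof of Theorem 1

The idea is to tilt the sample by a random parameter. The tilt is too weak to matter in convex order, but it is strong enough to give $S$ an approximate Gaussian integration-by-parts formula.

**Step 1: a random tilt.** Take $\zeta$ from Lemma 2, and put $u=a\zeta$ with $a=\eta/(4\sqrt\Lambda)$. Then $|\langle b_i,u\rangle|\le\eta$. Given $u$, draw the $Y_i$ independently with densities $1+\langle b_i,u\rangle$ relative to their original laws. Under this conditional law,

$$
\mathbb E_uA=\mathbb E[AS^\top]u=0,\qquad \mathbb E_uS=\Sigma u .
$$

Let $(A',S')$ denote $(A,\,S-\Sigma u)$ in the tilted experiment.

Suppose that two laws satisfy $\nu'\ge(1-\eta)\nu$. Generate $Y'\sim\nu'$ by copying $Y\sim\nu$ with probability $1-\eta$, and by drawing independently from the remaining measure otherwise. For any vector-valued $F$,

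$$
\mathbb E[F(Y')-\nu'F\mid Y]=(1-\eta)(F(Y)-\nu F).
$$

The original and tilted laws dominate each other in this sense. Apply the identity to all coordinates, conditionally on $u$, and use Jensen's inequality. This gives

$$
(1-\eta)(A,S)\le_{\rm cx}(A',S'),\qquad(1-\eta)(A',S')\le_{\rm cx}(A,S). \tag{3}
$$

From now on we work in the tilted experiment, with $G$ independent of it.

**Step 2: the score is close to $S'$.** The gradient in $u$ of the logarithm of the joint density is

$$
D=\sum_i\frac{b_i}{1+\langle b_i,u\rangle}-\frac{\hat\zeta}{a}.
$$

Put $t_i=\langle b_i,u\rangle/(1+\langle b_i,u\rangle)$. Then $|t_i|\le2\eta$ and $\sum_i\mathbb E_u[t_ib_i]=\Sigma u$. Hence

$$
H:=V(S'-D)=V\sum_i\big(t_ib_i-\mathbb E_u[t_ib_i]\big)+\frac{V\hat\zeta}{a}.
$$

Given $u$, the vectors $x_i=\Sigma^{-1/2}t_ib_i/(4\eta)$ satisfy $|x_i|\le1/\sigma\le\Lambda^{-1/2}$ and $\sum_i\mathbb E_ux_ix_i^\top\preceq\frac{1+\eta}4I$. By Lemma 1 with the map $V\Sigma^{1/2}$, the first term of $H$, taken with either sign, is $\preccurlyeq_{4\eta\theta}32\eta VG$.

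For the second term, we have $Vg\le_{\rm cx}VG/\sigma$ and $1/(a\sigma)=4\eta$. By Lemma 2 this term, taken with either sign, is $\preccurlyeq_{4\eta\theta}4\eta VG$. Rules (R2) and (R3) now give

$$
\pm H\preccurlyeq_{8\eta\theta}36\eta\,(A'+VG). \tag{4}
$$

**Step 3: interpolation.** By mollification, we may assume that $\Phi\in\mathcal C$ is smooth, with bounded first and second derivatives. For $t\in[0,\pi/2]$, set

$$
Z_t=A'+V(S'\sin t+G\cos t).
$$

Fix $\kappa>0$, and let $J=\mathbb E\operatorname{tr}\big(V\Sigma V^\top\nabla^2\Phi(\kappa Z_t)\big)$. Gaussian integration by parts gives

$$
\mathbb E\langle\nabla\Phi(\kappa Z_t),VG\rangle=\kappa J\cos t .
$$

Next, integrate by parts in $u$ with the sample held fixed. The joint density is Lipschitz in $u$ and vanishes on the boundary of its support. The vector $A'$ does not depend on $u$, while $S'$ has derivative $-\Sigma$. Therefore

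$$
\mathbb E\langle\nabla\Phi(\kappa Z_t),VD\rangle=\kappa J\sin t .
$$

When we differentiate along the path, the two terms containing $J$ cancel:

$$
\frac{\partial}{\partial t}\,\mathbb E\Phi(\kappa Z_t)=\kappa\cos t\;\mathbb E\langle\nabla\Phi(\kappa Z_t),H\rangle . \tag{5}
$$

**Step 4: absorbing the error into the scale.** Let $\beta=72\eta$, so that $e^{\beta\pi/2}\le2$. Convexity gives

$$
\langle\nabla\Phi(z),x\rangle\le\Phi(x)-\Phi(z)+\langle\nabla\Phi(z),z\rangle .
$$

Take $z=\kappa Z_t$ and $x=\pm\kappa H\cos t/\beta$, with $\kappa\le2$. By (4), $x\preccurlyeq_\theta Z_0$. The absolute value of (5) is therefore at most

$$
\beta\Big(\mathbb E\Phi(Z_0)+\theta-\mathbb E\Phi(\kappa Z_t)+\mathbb E\langle\nabla\Phi(\kappa Z_t),\kappa Z_t\rangle\Big). \tag{6}
$$

Define $y_\pm(t)=\mathbb E\Phi(Z_0)+\theta-\mathbb E\Phi(e^{\pm\beta t}Z_t)$. The derivative of the factor $e^{\pm\beta t}$ cancels the last term of (6), and we obtain

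$$
y_-'\ge-\beta y_-,\qquad y_+'\le\beta y_+,\qquad y_\pm(0)=\theta .
$$

It follows that $y_-(\pi/2)\ge0$ and $y_+(\pi/2)\le2\theta$. In other words,

$$
e^{-\beta\pi/2}(A'+VS')\preccurlyeq_\theta A'+VG\preccurlyeq_\theta e^{\beta\pi/2}(A'+VS').
$$

By (3) and (R2), removing the primes costs a factor $(1-\eta)^{-2}\le e^{4\eta}$. Since $36\pi+4<120$, the theorem follows. ∎

## Appendix C. Comparison Lemmas

Fix $\delta\in(0,\frac14]$ and $\epsilon\in(0,\frac1{200}]$, and put

$$
\Lambda=\log(4K/\delta),\qquad m=\lceil\Lambda/\epsilon^4\rceil .
$$

Write $X\sqsubseteq Y$ if $e^{-C\epsilon}X\preccurlyeq_{C\delta\omega(Y)}Y$ for an absolute constant $C$. Write $X\simeq Y$ if this holds in both directions. Taking $\Phi=\max$ shows that

$$
X\sqsubseteq Y\quad\Longrightarrow\quad\omega(X)\le(1+O(\epsilon+\delta))\,\omega(Y). \tag{7}
$$

Hence $\sqsubseteq$ can be chained a bounded number of times. It is also preserved when an independent centered vector is added to both sides.

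When $d\le2K$ and $\sigma^2\ge m$, Theorem 1 gives $A+VS\simeq A+VG$. Indeed, $\omega(VG)\le\omega(A+VG)$. The second conclusion of the theorem also gives $\frac12\omega(VG)\le\omega(A+VS)+\frac14\omega(VG)$, so $\omega(VG)\le4\omega(A+VS)$.

Below, all Gaussian vectors are centered and independent of one another and of the samples.

**Lemma 3.** *Let $X=\sum_iX_i(Y_i)$ be any centered square-integrable sum of independent vectors. Let $S=\sum_ib_i(Y_i)\in\mathbb R^d$, with $d\le2K$, $\mathbb Eb_i=0$ and $|b_i|_1\le2$. Put $\Sigma=\operatorname{Cov}(S)$ and $R=\mathbb E[XS^\top]$.*

*(a) There is a centered vector $A$ such that $X\simeq A+G_0$, where $G_0$ is Gaussian with covariance $R(\Sigma+mI)^{-1}R^\top$.*

*(b) If $G,G'$ are Gaussian and $\operatorname{Cov}(X+VS+G')+mVV^\top\preceq\operatorname{Cov}(X+G)$, then $X+VS+G'\sqsubseteq X+G$.*

*(c) If $G$ is Gaussian, $\operatorname{Cov}(X+VS+G)=\operatorname{Cov}(X)$ and $mVV^\top\preceq2\epsilon\operatorname{Cov}(G)$, then $X\simeq X+VS+G$.*

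*Proof.* For each $k\in[d]$, add to $S$ another $m$ independent summands, each uniform on $\{\pm e_k\}$. The new sum $\bar S$ has covariance $\Sigma+mI$. Put $V_0=R(\Sigma+mI)^{-1}$ and $A=X-V_0\bar S$, so that $\mathbb E[A\bar S^\top]=0$. For every $V$, Theorem 1 gives

$$
X+V\bar S=A+(V_0+V)\bar S\simeq A+G_V ,
$$

where $G_V$ is Gaussian and the two sides have the same covariance. The choice $V=0$ proves (a).

The hypothesis of (b) says that $\operatorname{Cov}(G_V+G')\preceq\operatorname{Cov}(G_0+G)$. Therefore

$$
X+VS+G'\le_{\rm cx}X+V\bar S+G'\simeq A+G_V+G'\le_{\rm cx}A+G_0+G\simeq X+G .
$$

For (c), apply (b) once to $(X,V)$ and once to $(X+VS,-V)$. This gives

$$
X+VS+\sqrt{1-2\epsilon}\,G\;\sqsubseteq\;X\;\sqsubseteq\;X+VS+\sqrt{1+2\epsilon}\,G .
$$

Rule (R2) finishes the proof. ∎

We now return to the learning problem. All our relations are invariant under scaling, so we drop the factor $1/N$. Let $(U_i,Y_i)_{i\le N}$ be i.i.d., with $U_i$ uniform on $[K]$ and $Y_i\sim\mu_{U_i}$. Define

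$$
X(f)=\sum_{k,i}\big(f(Z_{k,i})-\mu_kf\big),\qquad X^\circ(f)=\sum_i\big(f(Y_i)-\mu f\big),\qquad G^{\rm b}(f)=\sqrt n\,\langle g,Tf\rangle .
$$

We regard these as vectors indexed by a finite family of functions with $\mu f=0$. The family $f_w=\mathcal L(w)-\ell(\cdot,w)$ gives the error vectors of Section II, and $\tilde X(f)=X^\circ(\sqrt\Delta f)$. All the processes are linear in $f$, so covariance inequalities can be checked through variances.

**Lemma 4.** *If $n\ge\Lambda/\epsilon^5$, then $X^\circ\simeq X+G^{\rm b}$.*

*Proof.* Let $S=\sum_i(e_{U_i}-\mathbb Ee_{U_i})$, and define

$$
X^{\rm in}(f)=X^\circ(f)-\langle Tf,S\rangle=\sum_i\big(f(Y_i)-\mu_{U_i}f\big).
$$

By (1), $X^{\rm in}+G^{\rm b}$ has the same covariance as $X^\circ$. Also $m|Tf|^2\le2\epsilon n|Tf|^2$. Lemma 3(c) gives $X^\circ\simeq X^{\rm in}+G^{\rm b}$. It remains to show that $X^{\rm in}\simeq X$.

Let $\Xi_{k,j}$ be the sum of $j$ independent copies of $(f(Z)-\mu_kf)_f$, with $Z\sim\mu_k$. By exchangeability, $\mathbb E[\Xi_{k,j}\mid\Xi_{k,j'}]=(j/j')\,\Xi_{k,j'}$ for $j\le j'$. Together with (R2), this gives

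$$
\min(1,j/n)\,\Xi_{k,n}\le_{\rm cx}\Xi_{k,j}\le_{\rm cx}\max(1,j/n)\,\Xi_{k,n}. \tag{8}
$$

Let $N_k=\#\{i:U_i=k\}$. Given these counts, $X^{\rm in}$ has the law of $\sum_k\Xi_{k,N_k}$, while $X$ has the law of $\sum_k\Xi_{k,n}$. By (8), and by Jensen's inequality over the counts for the lower bound,

$$
c_{n,K}X\le_{\rm cx}X^{\rm in}\le_{\rm cx}\xi X ,
$$

where $\xi=\max_kN_k/n$ is independent of $X$. We have $c_{n,K}=1-\mathbb E|N_1-n|/(2n)\ge1-1/(2\sqrt n)$.

Put $t=\sqrt{\Lambda/n}\le\epsilon$. Then $\mathbb Ee^{t(N_k-n)}\le e^{nt^2}=e^\Lambda$. Using $y_+\le e^{ty}/t$, we get

$$
\mathbb E(\xi-1-2t)_+\le\frac{Ke^{-\Lambda}}{nt}\le\delta .
$$

Rule (R4) completes the proof. ∎

## Appendix D. Proofs of Theorem 2 and Corollaries 1 and 2

We prove that

$$
n\gamma\ge\Lambda/\epsilon^5\quad\Longrightarrow\quad X\simeq\tilde X . \tag{9}
$$

Write $T^*v=\langle\pi,v\rangle$. Then $P=T^*T$, $Q=TT^*$ and $\|T^*v\|^2=\langle v,Qv\rangle/K$. Both operators have finite spectrum, so $T\psi(P)=\psi(Q)T$ for every function $\psi$. Take $\psi(\lambda)=1/(1+\sqrt{1-\lambda})\in[\frac12,1]$. Since $1-\sqrt{1-\lambda}=\lambda\psi(\lambda)$,

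$$
\sqrt\Delta f=f-T^*\psi(Q)Tf . \tag{10}
$$

By (1), $X$ vanishes on $\ker\Delta$, and so does $\tilde X$. We may therefore replace each $f$ by its projection onto $(\ker\Delta)^\perp$. Then $Tf\perp\ker(I-Q)$, and

$$
|T\sqrt\Delta f|^2=|\sqrt{I-Q}\,Tf|^2\ge\gamma|Tf|^2. \tag{11}
$$

Lemma 4, applied to the family $\sqrt\Delta f$, gives

$$
\tilde X\simeq\big(X(\sqrt\Delta f)+G^{\rm b}(\sqrt\Delta f)\big)_f . \tag{12}
$$

We compare the right side of (12) with $X$ by Lemma 3(c). Let $S=\sum_{k,i}(\pi(Z_{k,i})-\mu_k\pi)$. Its summands have $\ell_1$ norm at most $2$. By (10),

$$
X(\sqrt\Delta f)=X(f)+\langle v_f,S\rangle,\qquad v_f=-\psi(Q)Tf .
$$

By (1), the variance of the right side of (12) is

$$
N\langle\sqrt\Delta f,(\Delta+P)\sqrt\Delta f\rangle=N\langle f,\Delta f\rangle=\operatorname{Var}X(f).
$$

By (11) and $m\le2\epsilon n\gamma$,

$$
m|v_f|^2\le m|Tf|^2\le2\epsilon\operatorname{Var}G^{\rm b}(\sqrt\Delta f).
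$$

These are the hypotheses of Lemma 3(c), and (9) follows.

For Theorem 2, apply (9) with $\delta$ divided by a sufficiently large absolute constant, and with $\epsilon=(\Lambda/(n\gamma))^{1/5}$. If $C_0$ is large enough, then $\epsilon\le\frac1{200}$ and the scale factors in (9) are within $e^{\pm\varepsilon}$. By (7), $\omega(\tilde X)=O(\omega(X))$. After dividing by $N$, both additive errors are therefore at most $\delta\Gamma$. ∎

For Corollary 1, choose

$$
\delta=\tau,\qquad\epsilon=\Big(\frac{\Lambda}{n\gamma}\Big)^{1/6}. \tag{13}
$$

For $\tau\le c$, we have $\epsilon=O\big((\tau\log(1/\tau))^{1/6}\big)=O(\tau^{1/7})$. Now combine (7) and (9). ∎

For Corollary 2, add a hypothesis $w_0$ with zero loss. The enlarged class has $\Gamma\le1$. Apply Theorem 2 to

$$
\Phi(x)=\max\Big\{x_{w_0},\ \max_{w\ne w_0}x_w-t\Big\},
$$

and then apply Markov's inequality. ∎

## Appendix E. Proof of Theorem 3

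Let $\Phi(x)=\max_q\{\langle q,x-\mathcal L\rangle-r(q)\}$, which lies in $\mathcal C$. With the normalization of Section II, put $\Psi(s)=\mathbb E\Phi(sX)$ and $\tilde\Psi(s)=\mathbb E\Phi(s\tilde X)$. These functions are convex, and by Jensen's inequality they are minimized at $0$.

The maximizers defining $\Phi$ are the algorithm's choices. Thus $\mathrm{gen}$ is a subgradient of $\Psi$ at $1$, and $\mathrm{gen}(s)/s$ is a subgradient of $\tilde\Psi$ at $s$. In particular, $\mathrm{gen}(s)/s$ is nonnegative and nondecreasing. Moreover,

$$
\mathrm{risk}=\mathrm{gen}-\Psi(1),\qquad\mathrm{risk}(s)=\mathrm{gen}(s)-\tilde\Psi(s). \tag{14}
$$

Convexity and (14) show that $\mathrm{risk}(s)$ is nondecreasing as well.

Theorem 2, applied to $\Phi(s\,\cdot)/s$, gives

$$
\tilde\Psi(e^{-\varepsilon}s)-s\delta\Gamma\le\Psi(s)\le\tilde\Psi(e^{\varepsilon}s)+s\delta\Gamma . \tag{15}
$$

Compare the subgradients with difference quotients:

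$$
\mathrm{gen}\le\frac{\Psi(e^h)-\Psi(1)}{e^h-1}\le\frac{(e^{h+\varepsilon}-e^{-\varepsilon})\,\mathrm{gen}(s_+)/s_++3\delta\Gamma}{e^h-1},
$$

$$
\mathrm{gen}\ge\frac{\Psi(1)-\Psi(e^{-h})}{1-e^{-h}}\ge\frac{(e^{-\varepsilon}-e^{-h+\varepsilon})\,\mathrm{gen}(s_-)/s_--2\delta\Gamma}{1-e^{-h}}.
$$

Since $\varepsilon=h^2$, the coefficients of $\mathrm{gen}(s_\pm)$ are $1+O(h)$. This proves the first claim.

On $[s_-,s_+]$, the function $\tilde\Psi$ varies by at most $(s_+-s_-)\,\mathrm{gen}(s_+)/s_+$. Hence (15) gives

$$
\Psi(1)=\tilde\Psi(s_\pm)+O\big(h\,\mathrm{gen}(s_+)+\delta\Gamma\big).
$$

Substituting this and the first claim into (14) proves the second claim. ∎

## Appendix F. Proof of Theorem 4

Primes refer to the second split. Use the parameters (13), so that $m\le2\epsilon^2n\gamma$.

Condition (2) says that $\Delta\preceq\Delta'$. Thus $\ker\Delta'\subseteq\ker\Delta$, and we may assume that $f\perp\ker\Delta'$. By (7) and (9), it is enough to show that $\tilde X\sqsubseteq\tilde X'$.

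Let $S=X^\circ\big(\frac12(\pi,\pi')\big)\in\mathbb R^{2K}$. By (10),

$$
\tilde X(f)=\tilde X'(f)+\langle v_f,S\rangle,\qquad v_f=2\big(-\psi(Q)Tf,\ \psi(Q')T'f\big).
$$

We have $\operatorname{Cov}\tilde X\preceq\operatorname{Cov}\tilde X'$. Lemma 3(b) therefore gives $\tilde X\sqsubseteq\tilde X'+G$, where $G(f)=\sqrt m\,\langle g,v_f\rangle$.

It remains to absorb $G$. Put $\bar f=\sqrt{\Delta'}f$. By (1), (10) and (11),

$$
|T(f-\bar f)|^2\le K\|f-\bar f\|^2\le|T'f|^2\le|T'\bar f|^2/\gamma .
$$

Consequently,

$$
m|v_f|^2\le\frac{12m}{\gamma}\big(|T\bar f|^2+|T'\bar f|^2\big)\le24\epsilon^2n\big(|T\bar f|^2+|T'\bar f|^2\big).
$$

Thus $G\le_{\rm cx}5\epsilon(G_1+G_2)$, where $G_1$ and $G_2$ are independent copies of the processes $G^{\rm b}(\bar f)$ of the two splits. Lemma 4, applied to each split and to the family $\bar f$, shows that $G_1\sqsubseteq\tilde X'$ and $G_2\sqsubseteq\tilde X'$. Rule (R3) gives $\tilde X'+G\sqsubseteq\tilde X'$, as required.

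If (2) fails, then by density it fails for some $f$ with $|f|\le\frac12$. Take the two losses $\frac12\pm f$. The central limit theorem and uniform integrability give

$$
\sqrt N\,\Gamma\to\sqrt{2\langle f,\Delta f\rangle/\pi},\qquad\sqrt N\,\Gamma'\to\sqrt{2\langle f,\Delta'f\rangle/\pi}.
$$

This proves the converse. ∎

## Appendix G. Proof of Theorem 5

**Upper bounds.** Let $S$ be the sum used in Appendix D. The definition of $Q$ gives

$$
\operatorname{Cov}(S)=n(Q-Q^2),\qquad\mathbb E[X(f)S]=n(I-Q)Tf .
$$

By Lemma 3(a), $X\simeq A+G_0$, where

$$
\operatorname{Var}G_0(f)=n\Big\langle Tf,\,(I-Q)^2\big(Q-Q^2+\tfrac mnI\big)^{-1}Tf\Big\rangle .
$$

Since $\mu f=0$, only eigenvalues $\lambda\le\rho^2$ occur. Hence

$$
\operatorname{Var}G^{\rm b}(f)\le\Big(\frac{\rho^2}{\gamma}+\frac m{n\gamma^2}\Big)\operatorname{Var}G_0(f).
$$

Put $\kappa^2=\frac1\gamma\big(1+\frac m{n\gamma}\big)$. Lemma 4 and (R2) give

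$$
X^\circ\simeq A+G_0+G^{\rm b}\le_{\rm cx}\kappa(A+G_0)\simeq\kappa X .
$$

With the parameters (13), this proves the upper bound in (a). With $\delta=\frac14$ and $\epsilon=\frac1{200}$, it proves (b).

**Lower bound in (a).** Let $Qv=\rho^2v$ with $v\ne0$. Then $f=T^*v$ is a nonzero, bounded, centered eigenfunction of $P$. For the two losses $\pm f$, we have $\tilde\Gamma=\sqrt\gamma\,\Gamma^\circ>0$. Now apply Corollary 1.

**Part (c).** Let the sample space consist of the vertices and edges of the complete graph on $[K]$. Put $\alpha=2\gamma(K-1)/K\le\frac12$. Client $k$ draws the vertex $k$ with probability $1-\alpha$. Otherwise it draws a uniform edge incident to $k$. Then

$$
Q_{kk}=1-\frac\alpha2,\qquad Q_{kj}=\frac{\alpha}{2(K-1)}\quad(j\ne k),
$$

so all nontrivial eigenvalues of $Q$ equal $1-\gamma$.

Take $\mathcal W=[K]$, and let $\ell(\cdot,k)$ be the indicator of the support of $\mu_k$. Then $\mathcal L(k)=(1+\alpha)/K$, while $\hat{\mathcal L}(k)\ge1/K$ always. Therefore $\Gamma\le2\gamma/K$.

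On the other hand,

$$
Tf_k=-\Big(1-\frac{\alpha}{K-1}\Big)\Big(e_k-\frac1K\mathbf 1\Big),\qquad T\sqrt\Delta f_k=\sqrt\gamma\,Tf_k .
$$

Since $\mathbb E\max_kg_k\ge c\sqrt{\log(2K)}$, we have $\omega(G^{\rm b})\ge c\sqrt{n\log(2K)}$. Apply Lemma 4 with $\delta=\frac14$ and $\epsilon=\frac1{200}$, first to the family $f_k$ and then to the family $\sqrt\Delta f_k$. This gives

$$
\Gamma^\circ\ge\frac cK\sqrt{\frac{\log(2K)}n},\qquad\tilde\Gamma\ge\frac cK\sqrt{\frac{\gamma\log(2K)}n}.
$$

Comparing with $\Gamma\le2\gamma/K$ proves both claims. ∎

## Appendix H. Proofs of Theorem 6 and Corollary 3

Generate each sample of client $j$ by choosing a source $k$ with probability $a_{jk}$ and then drawing from $\mu_k$. Let $N_k$ be the number of samples with source $k$. It is a sum of $N$ independent Bernoulli variables and has mean $n$.

Among such sums, the binomial maximizes the expectation of every convex function [10]. Hence

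$$
c_k:=\mathbb E\min(1,N_k/n)\ge c_{n,K}.
$$

The same theorem, with the number of trials tending to infinity, shows that $c_{n,K}$ is at least its Poisson value $1-e^{-n}n^n/n!$.

Apply (8) conditionally on the counts, and then apply Jensen's inequality over the counts:

$$
\begin{aligned}
X'&\overset{d}{=}\sum_k\Xi_{k,N_k}+\sum_k(N_k-n)(\mu_kf)_f\\
&\ge_{\rm cx}\sum_k\min(1,N_k/n)\,\Xi_{k,n}+\sum_k(N_k-n)(\mu_kf)_f\\
&\ge_{\rm cx}\sum_kc_k\,\Xi_{k,n}\;\ge_{\rm cx}\;c_{n,K}X .
\end{aligned}
$$

For sharpness, let the $\mu_k$ be uniform on disjoint sets of size $M$. A hypothesis is a set $w$ containing exactly $n$ points from each of them, and $\ell(z,w)=\mathbf 1\{z\notin w\}$. Suppose that the sample points are distinct and that $N_k$ of them lie in the $k$-th set. The largest generalization error is then

$$
\frac1N\sum_k\min(N_k,n)-\frac nM .
$$

As $M\to\infty$, we get $\Gamma\to1$ and $\Gamma^\circ\to c_{n,K}$. ∎

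In this example $\gamma=1$ and $\tilde\Gamma=\Gamma^\circ$. Since $1-c_{n,K}$ is of order $n^{-1/2}$, this proves the last claim of Section VI-E.

The first inequality of Corollary 3 is Theorem 6. For the second, use the parameters (13) with $\gamma$ replaced by $1$. Lemma 4 and (7) give

$$
\Gamma^\circ\le\big(1+O(\tau_0^{1/7})\big)\big(\Gamma+\omega(G^{\rm b})/N\big).
$$

Let $\bar g$ be the projection of $g$ onto $\mathbf 1^\perp$. Each $f_w$ is centered and satisfies $\|f_w\|\le\frac12$, so

$$
\langle g,Tf_w\rangle=K\langle T^*\bar g,f_w\rangle\le\frac K2\|T^*\bar g\| .
$$

Finally, $\mathbb E\|T^*\bar g\|^2=(\operatorname{tr}Q-1)/K$. Hence $\omega(G^{\rm b})\le\frac12\sqrt{N\chi^2}$, which completes the proof. ∎
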